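\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\UU}{\mathcal U}
\newcommand{\Hprop}{\ensuremath{\mathrm{HyperLTL}_{\mathrm{prop}}}}
\newcommand{\Htemp}{\ensuremath{\mathrm{HyperLTL}_{\mathrm{temp}}}}
\newcommand{\Hthr}{\ensuremath{\mathrm{HyperLTL}_{\mathrm{thr}}}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\X}{\mathbf X}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\R}{\mathbin{\mathbf R}}
\newcommand{\Bnd}{\mathsf{Bnd}}
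\newcommand{\Div}{\mathsf{Div}}
\newcommand{\cur}{\mathrm{cur}}
\newcommand{\nxt}{\mathrm{next}}

\title{Temporal Quality with Thresholds: HyperLTL Model Checking Is Highly Undecidable from Two Alternations On}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \Htemp{} of Graepler, Monmege and Talbot measures the quality of hyperproperties by discounting the future. Its model checking is decidable under the promise that the value of the formula differs from the target, and they ask whether this survives the addition of propositional quality operators. It does for effectively continuous operators. We show that it fails for the single operator that tests whether a value is positive. For every computable rational discounting sequence and every $k\geq2$, model checking with $k$ quantifier alternations becomes $\Sigma^1_k$-complete if the first quantifier is existential, and $\Pi^1_k$-complete otherwise, with or without the promise. The promise problem stays decidable without alternation; the case of one alternation is left open. As a by-product, deciding $\exists X\,\forall Y\,(X,Y)\in L$ for an $\omega BS$-regular language $L$ is $\Sigma^1_2$-complete.
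\end{abstract}

\section{Introduction}

Information-flow policies compare several executions of a system, and HyperLTL~\cite{CF} expresses them by placing trace quantifiers in front of an LTL formula. Since a system may satisfy such a policy only to some degree, Graepler, Monmege and Talbot~\cite{GMT} introduced two variants with values in $[0,1]$, following the work of Almagor, Boker and Kupferman on LTL~\cite{ABK}. In \Hprop, functions on $[0,1]$ serve as connectives. In \Htemp, an eventuality is worth less the later it is met. They show that one can compare the value of a \Htemp{} formula on a Kripke structure with a target $v$, whatever its quantifier prefix, under the promise that this value is not exactly $v$.

Their conclusion asks whether this promise problem remains decidable when the two logics are combined. Exact model checking is then undecidable, already for one trace and the average operator~\cite{ABK}, but the proof depends on the case of equality, which the promise excludes.

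Among the operators used in~\cite{GMT} is the threshold $[\varphi]_{>c}$, whose value is $1$ if that of $\varphi$ exceeds $c$, and $0$ otherwise. It combines naturally with discounting, as in this relaxation of non-inference:
\[
\forall\pi\,\exists\pi'\quad \G\,\mathrm{dummy}(\pi')\ \wedge\ [\G\,\F_\eta\,\mathrm{same}_{\mathrm{low}}(\pi,\pi')]_{>0}.
\]
The formula asks that each execution have a companion with dummy secrets, from which a low observer can distinguish it only during periods of bounded length. We call \Hthr{} the extension of \Htemp{} by thresholds alone. It has no operator that adds or compares two values, so the reduction of~\cite{ABK} does not apply to it.

In Section~\ref{sec:upper}, we see how far the algorithms of~\cite{GMT} extend. The promise problem stays decidable for effectively continuous operators, such as the average, and for the alternation-free fragment of \Hthr. With $k\geq1$ alternations, \Hthr{} model checking lies at level $k$ of the analytical hierarchy, one level lower than its $k+1$ blocks of quantifiers suggest. These upper bounds assume, as in~\cite{GMT}, computable rational discounting sequences.

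Our main result, in Section~\ref{sec:lower}, is a matching lower bound for every $k\geq2$. In particular, three quantifiers $\exists\pi_1\forall\pi_2\exists\pi_3$ give a $\Sigma^1_2$-complete problem. The lower bound holds for every discounting sequence and uses only the operator $[\cdot]_{>0}$. The hard formulas have value $0$ or $1$, so neither a promise nor an approximation helps.

The closest earlier work concerns MSO+U, monadic second-order logic with the unbounding quantifier. Boja\'nczyk, Parys and Toru\'nczyk~\cite{BPT} reduced the halting problem to its theory over $(\N,<)$. Boja\'nczyk, Daviaud, Guillon, Penelle and Sreejith~\cite{BDGPS} showed that a predicate for bounded distances is enough. As \Hthr{} can express that predicate, its plain undecidability follows from these two papers. Our contribution is the small number of quantifiers and the exact degree for each $k\geq2$.

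We take from~\cite{BPT} the idea of representing an integer by the dimension of a sequence of vectors. Their comparison of two dimensions nests five alternating quantifiers over tests of boundedness. We compare the parities of the numbers of diverging coordinates instead. This needs three quantifiers over tests of boundedness and divergence, and the first can be played before it is known which dimensions are to be compared. The same three quantifiers can then also check that a tree is well-founded. Our coding of branches follows Hummel, Skrzypczak and Toru\'nczyk~\cite{HST,HS}. Their results show that MSO+U defines languages arbitrarily high in the projective hierarchy; there the tree is supplied by the input word and need not be verified. Second-order arithmetic has also been embedded in asynchronous extensions of HyperLTL~\cite{RZ}, whereas all traces are read synchronously here.

\section{Preliminaries}

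\paragraph{Kripke structures.}
A Kripke structure $\K$ is a finite transition system, with initial states and without deadlocks, in which each state gives each atomic proposition a rational weight in $[0,1]$. Its traces are the label sequences of its infinite paths from initial states. They form an $\omega$-regular language. We call $\K$ \emph{full} if its traces are exactly the traces with weights in $\{0,1\}$. A tuple of traces is viewed as one infinite word, with a \emph{track} for each proposition of each trace.

\paragraph{Temporal quality.}
A \emph{discounting sequence} $\eta$ is a strictly decreasing sequence in $(0,1]$ with limit $0$. We fix a non-empty finite set of them. For all upper bounds, they are assumed to be computable sequences of rationals. A closed formula of \Htemp{} has the form $Q_1\pi_1\cdots Q_n\pi_n\,\varphi$, with $Q_j\in\{\exists,\forall\}$ and
\[
\varphi::=\mathrm{true}\mid p_{\pi_j}\mid\neg\varphi\mid\varphi\vee\varphi\mid\X\varphi\mid\varphi\U\varphi\mid\varphi\U_\eta\varphi .
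\]
An atom is worth its current weight and $\mathrm{true}$ is worth $1$. Negation is $x\mapsto1-x$, disjunction is the maximum, and $\X$ moves one step. Writing $w^i$ for the suffix of $w$ from position $i$,
\[
\val{\varphi_1\U_\eta\varphi_2}(w)=\sup_{i\geq0}\,\min\Big(\eta_i\val{\varphi_2}(w^i),\ \min_{j<i}\eta_j\val{\varphi_1}(w^j)\Big).
\]
The semantics of $\U$ is the same without the factors $\eta_i,\eta_j$. We use $\wedge,\to,\F,\G$ and the release operator $\R$ as usual, and let $\F_\eta\varphi=\mathrm{true}\U_\eta\varphi$. The quantifiers $\exists$ and $\forall$ are the supremum and infimum over the traces of $\K$, which gives a value $\val\psi_\K$ to every closed formula $\psi$. A formula has \emph{$k$ alternations} if its prefix consists of $k+1$ maximal blocks of identical quantifiers.

The \emph{exact model checking problem} asks, given $\K$, $\psi$ and a rational target $v\in[0,1]$, whether $\val\psi_\K\geq v$. The \emph{promise problem} is its restriction to instances with $\val\psi_\K\neq v$. A reduction to the promise problem must produce such instances.

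\paragraph{Automata with counters.}
An $\omega BS$-automaton~\cite{BC} is a non-deterministic automaton with counters of types $B$ and $S$, which transitions may increment or reset. A run is accepting if each counter is reset infinitely often, and its values just before the resets are bounded (type $B$) or tend to infinity (type $S$). These automata define the $\omega BS$-regular languages. Those with only one type of counter define the $\omega B$-regular and the $\omega S$-regular languages.

\begin{theorem}[Boja\'nczyk and Colcombet~\cite{BC}]\label{thm:BC}
The following hold effectively. Each of the three classes contains the $\omega$-regular languages and is closed under union, intersection, left concatenation with a regular language, and addition and projection of tracks. The complement of an $\omega B$-regular language is $\omega S$-regular, and conversely. Emptiness of $\omega BS$-regular languages is decidable.
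\end{theorem}

\paragraph{The analytical hierarchy.}
A property is $\Sigma^1_k$ (respectively $\Pi^1_k$) if it is defined by $k$ alternating blocks of set quantifiers, the first existential (respectively universal), followed by an arithmetical formula. For $k\geq1$, these classes are closed under quantification over integers. We use Kleene's normal form~\cite{Rog}: from a definition of a $\Pi^1_1$ set $\PP$ of infinite words, one can compute a machine that, on input $A$, enumerates a prefix-closed set $S_A\subseteq\N^*$ such that
\[
A\in\PP\iff S_A\text{ has no infinite branch}.
\]

\section{Propositional operators for temporal quality}\label{sec:upper}

\subsection{Definitions and examples}

\begin{definition}
The logic \Hthr{} extends the grammar of quantifier-free formulas by $[\varphi]_{>c}$, for rational $c\in[0,1]$. The value of $[\varphi]_{>c}$ on $w$ is $1$ if $\val\varphi(w)>c$, and $0$ otherwise.
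\end{definition}

\begin{example}\label{ex:atoms}
Let $p$ be a Boolean track. A \emph{stretch} of $p$ is a maximal non-empty interval of positions where $p$ holds. Consider
\[
\Bnd(p)=[\G\,\F_\eta\neg p]_{>0},\qquad
\Div(p)=\neg\big[\G\,\F\big(\neg p\wedge\X(p\wedge\F_\eta\neg p)\big)\big]_{>0}.
\]
At the start of a stretch of length $\ell$, the formula $\F_\eta\neg p$ is worth $\eta_\ell$, or $0$ if $\ell$ is infinite. Hence $\Bnd(p)$ says that the lengths of the stretches are bounded. Since $\G\F$ computes a limit superior, $\Div(p)$ says that for each $n$, only finitely many stretches have length at most $n$. Neither meaning depends on $\eta$.
\end{example}

The lower bound uses thresholds and discounting only through these two formulas. If the scaling operators $\triangledown_\alpha x=\alpha x$ of~\cite{GMT} are available, any one threshold $c<1$ will do, since $[\varphi]_{>0}$ equals $[\neg\triangledown_{1-c}\neg\varphi]_{>c}$.

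\subsection{Continuous operators}

Call $f\colon[0,1]^n\to[0,1]$ \emph{effectively continuous} if it maps rationals computably to rationals and has a computable modulus of uniform continuity. Averages and scalings with rational coefficients are examples. For such operators, the truncation technique of~\cite{ABK,GMT} suffices. Nakagawa and Hasuo~\cite{NH} used the same idea for one trace and monotone continuous operators.

\begin{proposition}
The promise problem is decidable for \Htemp{} extended by finitely many effectively continuous operators.
\end{proposition}

\begin{proof}
Restricting the supremum in $\U_\eta$ to $i<n$ changes its value by at most $\eta_n$. The restricted operator is a finite combination of $\X,\vee,\wedge$ and scalings. The operators and quantifiers of \Htemp{} do not amplify uniform errors, and the added operators do so in a computable way. So for each rational $\Delta>0$ we can compute a \Hprop{} formula $\psi_\Delta$ whose value is within $\Delta$ of that of $\psi$.

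Model checking of \Hprop{} is decidable in both directions~\cite{GMT}. For $\Delta=\frac12,\frac14,\dots$, answer yes if $\val{\psi_\Delta}_\K\geq v+2\Delta$, and no if $\val{\psi_\Delta}_\K\leq v-2\Delta$. Both answers are correct, and one is given once $3\Delta\leq|\val\psi_\K-v|$.
\end{proof}

\subsection{Upper bounds for thresholds}

In this subsection, words range over the finite alphabet given by a finite set of tracks and of rational weights. The first lemma refines the translation of~\cite{ABK} by using a prompt operator in the sense of~\cite{KPV}.

\begin{lemma}\label{lem:B}
For every quantifier-free formula $\varphi$ of \Htemp{} and rational $t\in[0,1]$, the languages $\{w\mid\val\varphi(w)>t\}$ and $\{w\mid\val\varphi(w)<t\}$ are effectively $\omega B$-regular.
\end{lemma}

\begin{proof}
We define Boolean formulas $\varphi^{>t}$ and $\varphi^{<t}$. They may contain positive occurrences of $\U_{\leq N}$, an until that must be met within $N$ steps, where $N$ is a parameter. For atoms and $\mathrm{true}$, they are tests on the current letter. The translation commutes with $\X$, and
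\begin{align*}
(\neg\varphi)^{>t}&=\varphi^{<1-t}, & (\neg\varphi)^{<t}&=\varphi^{>1-t},\\
(\varphi_1\vee\varphi_2)^{>t}&=\varphi_1^{>t}\vee\varphi_2^{>t}, & (\varphi_1\vee\varphi_2)^{<t}&=\varphi_1^{<t}\wedge\varphi_2^{<t},\\
(\varphi_1\U\varphi_2)^{>t}&=\varphi_1^{>t}\U\varphi_2^{>t}, & (\varphi_1\U\varphi_2)^{<t}&=\varphi_1^{<t}\R\varphi_2^{<t},\\
(\varphi_1\U_\eta\varphi_2)^{>0}&=\varphi_1^{>0}\U_{\leq N}\varphi_2^{>0}, & (\varphi_1\U_\eta\varphi_2)^{<0}&=\mathrm{false}.
\end{align*}
For $t>0$, we use the finite formulas
\begin{align*}
(\varphi_1\U_\eta\varphi_2)^{>t}&=\bigvee_{i:\,\eta_i>t}\Big(\X^i\varphi_2^{>t/\eta_i}\wedge\bigwedge_{j<i}\X^j\varphi_1^{>t/\eta_j}\Big),\\
(\varphi_1\U_\eta\varphi_2)^{<t}&=\bigwedge_{i:\,\eta_i\geq t}\Big(\X^i\varphi_2^{<t/\eta_i}\vee\bigvee_{j<i}\X^j\varphi_1^{<t/\eta_j}\Big).
\end{align*}
We claim the following, together with the symmetric statements for $\varphi^{<t}$ and values at most $t-\delta$.
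\begin{enumerate}
\item For each $\delta>0$ there is $N$ for which all words of value at least $t+\delta$ satisfy $\varphi^{>t}$.
\item For each $N$ there is $\delta>0$ such that all words satisfying $\varphi^{>t}$ have value at least $t+\delta$.
\end{enumerate}
The proof is by induction. Each step invokes finitely many induction hypotheses, so we may take the largest $N$ and the smallest $\delta$ that they provide. A supremum that is at least $t+\delta$ has a term that is at least $t+\delta/2$, and a supremum is at most $t-\delta$ exactly when all its terms are. This settles the undiscounted operators.

For $\U_\eta$ and $t>0$, the factors $\eta_i$ in the translation lie in $[t,1]$, so they change margins by a bounded factor. The terms with $\eta_i\leq t$ never exceed $t$. Those with $\eta_i<t$ are at most the largest such $\eta_i$, a constant below $t$. For $\U_\eta$ and $t=0$, a term that is at least $\delta/2$ has $\eta_i\geq\delta/2$, which bounds $i$, and its operands are at least $\delta/2$. Conversely, operands that are at least $\delta$ and an index $i\leq N$ give a value of at least $\eta_N\delta$. This proves the claim.

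Thus $\val\varphi(w)>t$ iff $w$ satisfies $\varphi^{>t}$ for some $N$. Starting from the innermost, replace each occurrence of $\alpha\U_{\leq N}\beta$ by a fresh track $r$. With a second fresh track $s$, require $\G(r\to\alpha\U s)$, $\G(s\to\beta)$, and that the distance from an $r$ to the next $s$ be bounded. One counter of type $B$, measuring the age of the oldest pending $r$, checks the last condition. All occurrences are positive, so projecting away the fresh tracks gives the desired language. The case $<t$ is the same.
\end{proof}

\begin{lemma}\label{lem:BS}
For every quantifier-free formula $\varphi$ of \Hthr{} and rational $t\in[0,1]$, the languages $\{w\mid\val\varphi(w)>t\}$ and $\{w\mid\val\varphi(w)<t\}$ are effectively $\omega BS$-regular.
\end{lemma}

\begin{proof}
Give each subformula $[\theta]_{>c}$ a fresh Boolean track $z$. Write $\theta'$ for $\theta$ with its maximal threshold subformulas replaced by their tracks. By induction, all fresh tracks are correct iff, for each of them:
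\begin{itemize}
\item no suffix starts with $\neg z$ and gives $\theta'$ a value greater than $c$;
\item no suffix starts with $z$ and gives $\theta'$ a value at most $c$.
\end{itemize}
By Lemma~\ref{lem:B} and Theorem~\ref{thm:BC}, the violations of the first condition form an $\omega B$-regular language, and those of the second an $\omega S$-regular one. So both conditions are $\omega BS$-regular. Intersect them with the language for $\varphi'$ and project away the fresh tracks.
\end{proof}

The next lemma is the effective form of the Borel upper bound of~\cite{HST}.

\begin{lemma}\label{lem:arith}
Acceptance of a word by an $\omega BS$-automaton is an arithmetical property of the word and the automaton.
\end{lemma}

\begin{proof}
The language is $\bigcup_NL_N$, where $L_N$ allows only runs whose counters of type $B$ stay below $N$. These counters can be stored in the state, so $L_N$ is effectively $\omega S$-regular. Its complement is effectively $\omega B$-regular, hence, by the same argument, a union $\bigcup_MR_{N,M}$ of effectively $\omega$-regular languages. So $w$ is accepted iff $\exists N\,\forall M\ w\notin R_{N,M}$. Membership in $R_{N,M}$ is uniformly arithmetical, as one sees on a deterministic Muller automaton.
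\end{proof}

\begin{theorem}\label{thm:upper}
The promise problem for alternation-free formulas of \Hthr{} is decidable. For formulas with $k\geq1$ alternations, the exact problem is in $\Sigma^1_k$ if the first quantifier is existential, and in $\Pi^1_k$ otherwise.
\end{theorem}

\begin{proof}
Let $\varphi$ be the quantifier-free part of $\psi$. Let $\Psi(t)$ be the Boolean statement obtained by reading the quantifiers classically over the traces of $\K$, and replacing $\varphi$ by $\val\varphi>t$ if the last block is existential, and by $\val\varphi\geq t$ otherwise. By induction on the prefix,
\[
\val\psi_\K>t\ \Longrightarrow\ \Psi(t)\ \Longrightarrow\ \val\psi_\K\geq t .
\]
By Lemma~\ref{lem:BS}, the last block and the condition on $\varphi$ together define an $\omega BS$-regular language or the complement of one. If $k=0$, an emptiness test thus decides $\Psi(v)$, which solves the promise problem. If $k\geq1$, Lemma~\ref{lem:arith} puts $\Psi(t)$ in the stated class, uniformly in $t$. Finally, $\val\psi_\K\geq v$ iff $\Psi(t)$ holds for all rational $t\in[0,v)$.
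\end{proof}

\section{Lower bounds for thresholds}\label{sec:lower}

In this section, Kripke structures are full and $\eta$ is any discounting sequence. We view existential quantifiers as moves of Eve, and universal ones as moves of Adam.

\subsection{Tests and numberings}

\begin{definition}
A \emph{test} is a property of Boolean tracks of the following form: there exist further tracks such that a given Boolean combination of MSO sentences and of conditions $\Bnd(p)$ and $\Div(p)$ holds.
\end{definition}

Tests are closed under conjunction, disjunction and existential quantification of tracks.

\begin{lemma}\label{lem:test}
From a test on the tracks of $\pi_1,\dots,\pi_n$, one can compute a quantifier-free formula $\varphi$ of \Hthr{} with values in $\{0,1\}$ such that, over a full structure with enough propositions, $\exists\pi\,\varphi$ has value $1$ exactly when the test holds.
\end{lemma}

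\begin{proof}
Push negations into the MSO sentences. By B\"uchi's theorem, each of them asserts the existence of an accepting run of an automaton. Such a run can be written on fresh tracks and checked in LTL. Put all new tracks on $\pi$, and use Example~\ref{ex:atoms}.
\end{proof}

Suppose that some tracks describe infinitely many disjoint finite intervals, called \emph{cells}, whose lengths are at least $2$ and tend to infinity. A \emph{numbering} is a function $u$ from cells to $\N$. It \emph{diverges} on a set $Z$ of cells if, for every $n$, only finitely many $c\in Z$ have $u(c)\leq n$. If $u$ is unbounded on $Z$, it diverges on an infinite subset of $Z$.

We write $u$ on a track that holds on the first $\min(u(c)+1,|c|-1)$ positions of each cell $c$, and nowhere else. Being a track of this shape is an MSO property. Only finitely many cells are shorter than a given length, so the cap $|c|-1$ does not change the sets on which $u$ is bounded or diverges. These two properties are therefore $\Bnd$ and $\Div$ of the track restricted to $Z$. Hence \emph{players may choose arbitrary numberings, and a test may assert or deny that a numbering is bounded, or diverges, on an MSO-definable set of cells}. The maximum of two numberings is written by the union of their tracks. Such numberings play the role of the weights in asymptotic MSO~\cite{BCC}.

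\subsection{Comparing dimensions}

Fix $x_0,x_1,\ldots\in\N^\N$ such that every finite tuple of integers is a prefix of $x_i$ for infinitely many $i$. The next lemma replaces Lemma~2.1 of the arXiv version of~\cite{BPT}. It lets the dimensions depend on $i$, so that Eve can commit to the $x_i$ before Adam chooses what to compare.

\begin{lemma}\label{lem:dim}
Let $D\in\N$. For all but finitely many $i$, let $e_i<d_i<D$ and $y_i\in\N^{e_i}$ be given. Then there are $d,e$ and an infinite set $J$ of indices with $(d_i,e_i)=(d,e)$ such that:
\begin{enumerate}
\item each coordinate $x_i(c)$ with $c<d$, and each coordinate $y_i(c)$ with $c<e$, is bounded or tends to infinity along $J$;
\item among these, the numbers of coordinates of $x_i$ and of $y_i$ that tend to infinity have different parities.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\overline\N=\N\cup\{\infty\}$ and pad $y_i$ with zeros to length $D$. Associate with $i$ the point
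\[
\big(i,\ d_i,\ e_i,\ (x_i(c))_{c<D},\ y_i\big)
\]
of the compact metrisable space $\overline\N\times\{0,\dots,D\}^2\times\overline\N^D\times\overline\N^D$. Fix a non-principal ultrafilter $\UU$ on $\N$. For $a\in\N^D$, let $P(a)$ be the point of some $i$ such that $x_i$ starts with $a$. For $a\in\N^j$ with $j<D$, let $P(a)=\lim_{n\to\UU}P(an)$.

Distinct tuples in $\N^D$ use distinct indices. So for $j<D$, the first component of $P(a)$ is $\infty$, and $P(a)$ is the limit of the points of an increasing sequence of indices. Its $x$-component is $(a,\infty,\dots,\infty)$.

The \emph{type} of $P(a)$ is $(d,e,E)$, where $d,e$ are its second and third components and $E$ is the set of infinite coordinates of its $y$-component. We have $|E|\leq e<d<D$. There are finitely many types, so we can define
\[
\tau_j=\lim_{a_1\to\UU}\cdots\lim_{a_j\to\UU}\mathrm{type}\big(P(a_1\cdots a_j)\big).
\]
Let $j<D$. The conditions $\mathrm{type}(P(a))=\tau_j$ and $\lim_{n\to\UU}\mathrm{type}(P(an))=\tau_{j+1}$ each hold on a set in the $j$-fold product of $\UU$, so some $a\in\N^j$ satisfies both. A coordinate that is infinite in $P(an)$ for $\UU$-almost all $n$ is infinite in $P(a)$, and the components $d,e$ also pass to the limit. Hence $\tau_j=(d,e,E_j)$ with $d,e$ independent of $j$, and
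\[
E_0\supseteq E_1\supseteq\dots\supseteq E_d .
\]
If $|E_j|\equiv d-j\pmod 2$ for all $j\leq d$, all these inclusions are strict and $|E_0|\geq d>e$, which is impossible. So take $j\leq d$ with $|E_j|\not\equiv d-j$, and $a\in\N^j$ with $P(a)$ of type $\tau_j$. Let $J$ be an increasing sequence of indices whose points converge to $P(a)$, with finitely many removed so that $(d_i,e_i)=(d,e)$. Along $J$, exactly $d-j$ of the first $d$ coordinates of $x_i$, and exactly $|E_j|$ coordinates of $y_i$, tend to infinity. The others are bounded.
\end{proof}

\subsection{Checking a $\Pi^1_1$ property with three quantifiers}

We represent an infinite word by longer and longer copies of its prefixes.

\begin{definition}
A \emph{frame} over a finite alphabet $\Gamma$ consists of:
\begin{itemize}
\item a partition of the positions into finite intervals, the \emph{slots} $0,1,2,\dots$, whose lengths are at least $2$ and tend to infinity;
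\item a letter $\alpha(s)\in\Gamma$ for each slot $s$;
\item an infinite set $I$ of slots.
\end{itemize}
A word $A\in\Gamma^\omega$ is a \emph{limit} of the frame if, for every $n$, infinitely many $s\in I$ satisfy $\alpha(s)\cdots\alpha(s+n)=A(0)\cdots A(n)$.
\end{definition}

By compactness, every frame has a limit.

\begin{proposition}\label{prop:core}
From a definition of a $\Pi^1_1$ set $\PP\subseteq\Gamma^\omega$, one can compute a test $\chi$ such that, for every frame $\mathcal F$,
\[
\exists X\,\forall Y\ \chi(\mathcal F,X,Y)\iff\text{some limit of $\mathcal F$ belongs to $\PP$}.
\]
Here $X$ and $Y$ are tuples of Boolean tracks.
\end{proposition}

\begin{proof}
Take a deterministic Turing machine that runs forever on one tape, with columns $0,1,\dots$, starting in column $0$. The tape has an input layer containing $A$, a work layer and an initially blank output layer. Whenever the machine is in a distinguished state, its output layer reads
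\[
1\,0^{s_1}\,1\,0^{s_2}\,1\cdots0^{s_\ell}\,1
\]
followed by blanks, and we say that it \emph{displays} $(s_1,\dots,s_\ell)$. We arrange that the displayed tuples are exactly the nodes of the tree $S_A$ from Kleene's normal form.

Let $C_r$ be the configuration at time $r$, restricted to columns $0,\dots,r$. It contains the head and everything written so far, and depends only on $A(0),\dots,A(r)$. The first $r+1$ symbols of $C_{r+1}$ are computed from $C_r$ by a local rule. Its last symbol is determined by $A(r+1)$ and the last symbol of $C_r$. We extend these rules arbitrarily to words that are not configurations.

\medskip\noindent\textbf{Eve's move.}
The tracks $X$ describe infinitely many disjoint \emph{tables}. A table is a finite interval of slots that starts with a slot in $I$. Its slots are called its \emph{rows}, and are numbered from $0$. Each row is cut into cells, and the \emph{column} of a cell is its rank in the row, from $0$. Each cell carries two configuration symbols, $\cur$ and $\nxt$. Eve also chooses two numberings $\kappa$ and $f$. Her move is \emph{well formed} if:
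\begin{itemize}
\item[(W1)] In each table, row $0$ has one cell, whose $\cur$ symbol is $C_0$ for the letter of that slot. Every other row has at least two cells, and its last $\cur$ symbol is determined as above from the letter of its slot and the last $\cur$ symbol of the previous row. In every row, the $\nxt$ symbols result from the $\cur$ symbols by the local rule.
\item[(W2)] The lengths of the cells are at least $2$ and tend to infinity. The numbering $\kappa$ is $0$ in column $0$ and diverges on the set of last cells of tables.
\end{itemize}
These conditions form a test. They do not ensure that each row is copied correctly to the following one. A \emph{conflict} is a pair $(p,q)$, with $p$ a cell and $q$ a non-last cell in the next row of the same table, such that either $\nxt(p)\neq\cur(q)$, or exactly one of ``$p$ is last in its row'' and ``$q$ is second to last in its row'' holds. Being a conflict is an MSO property. A conflict is \emph{real} if $p$ and $q$ are in the same column.

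Call a table \emph{$n$-correct} if it has rows $0,\dots,n$ and there is no real conflict among them. In such a table, row $r\leq n$ has $r+1$ cells, and its $\cur$ symbols spell $C_r$ for the input given by the slots. This follows by induction from (W1). Indeed, if row $r$ and row $r+1$ without its last cell had different lengths, the last column of the shorter one would contain a real conflict.

\medskip\noindent\textbf{Adam's move.}
The tracks $Y$ describe one of three challenges, each with its own notion of answer.

\begin{itemize}
\item[(a)] \emph{Counting.} Adam chooses an infinite set $Z$ of cells, none last in its row. The challenge has an answer unless $\kappa$ is bounded on $Z$ and diverges on the set of right neighbours of $Z$.

\item[(b)] \emph{Copying.} Adam chooses a numbering $g$, and one conflict $(p,q)$ in all but finitely many tables. The two \emph{segments} of such a table are the prefixes of the two rows that end at $p$ and at $q$.

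The challenge has an answer if $\kappa$ is unbounded on the chosen cells. Otherwise, an answer consists of an infinite set $J$ of these tables, a naming of the two segments of each as \emph{source} and \emph{target}, a set $Z$ of source cells and a set $Z'$ of target cells. It must satisfy three conditions: $f$ diverges on $Z$ and is bounded on the other source cells; $g$ diverges on $Z'$ and is bounded on the other target cells; in each table of $J$, the numbers of cells of $Z$ and of $Z'$ have different parities.

\item[(c)] \emph{Branch.} Adam chooses an infinite set $R$ of rows whose $\cur$ symbols contain the distinguished state, and a numbering $h$ that is $0$ in column $0$. Let $u=\max(h,\kappa)$. A \emph{mark} is a cell, in a row of $R$, whose $\cur$ symbol has $1$ on the output layer.

An answer is an infinite set $Z$ of marks on which $u$ is bounded, such that either every cell of $Z$ is the last mark of its row, or none is and $u$ diverges on the set of marks that immediately follow those of $Z$.
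\end{itemize}

The test $\chi$ says that $X$ is well formed and that, if $Y$ describes a challenge, this challenge has an answer. Describing a challenge is an MSO property, so $\chi$ is indeed a test.

\medskip\noindent\textbf{Eve wins if some limit $A$ belongs to $\PP$.}
She gives table $i$ exactly $i+1$ rows. She starts it after table $i-1$, at a slot of $I$ from which the letters read $A(0)\cdots A(i)$, and so late that its slots have length at least $(i+1)(i+2)$. She cuts row $r$ into $r+1$ cells of length at least $i+2$ and writes $C_r$ there. For a cell in column $c$ of table $i$, she sets
\[
\kappa=c\qquad\text{and}\qquad f=x_i(c).
\]
This move is well formed and has no real conflict. Challenge (a) has an answer, because $\kappa$ increases by one from a cell to its neighbour.

In challenge (b), we may suppose that $\kappa$ is bounded on the chosen cells, so that the segments have bounded length. No conflict is real, so the two segments of table $i$ have different lengths $d_i>e_i$. Eve calls the longer one the source, and lets $y_i$ list the values of $g$ on the target. Lemma~\ref{lem:dim} gives $J$. She takes for $Z$ and $Z'$ the cells of the coordinates that tend to infinity along $J$.

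Suppose that a challenge (c) has no answer. Let $Z_j$ be the set of marks with exactly $j$ marks to their left. Every row of $R$ meets $Z_0$, and $u$ is $0$ on $Z_0$. If $u$ is bounded on $Z_j$, then only finitely many cells of $Z_j$ are last marks, and $u$ is bounded on $Z_{j+1}$; the failure of either statement would give an answer. By induction, for each $j$, almost all rows of $R$ meet $Z_j$, and the columns of $Z_j$ are bounded. So almost all rows of $R$ display a node of $S_A$ of length at least $j$, and these nodes have finitely many prefixes of length $j$. By K\"onig's lemma, $S_A$ has an infinite branch. This contradicts $A\in\PP$.

\medskip\noindent\textbf{Adam wins if no limit belongs to $\PP$.}
We may suppose that $X$ is well formed and that every challenge (a) has an answer. Then
\begin{equation}\label{eq:sound}
\kappa\text{ is bounded on every set of cells whose columns are bounded.}
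\end{equation}
Indeed, $\kappa$ is $0$ in column $0$. If it were bounded on column $c$ but not on column $c+1$, it would diverge on an infinite subset of the latter, and Adam would win challenge (a) with the left neighbours of this subset. We now distinguish two cases.

\emph{Case 1: for some $n$, only finitely many tables are $n$-correct.} A table with at most $n$ rows and no real conflict has its last cell in a column below $n$. By~\eqref{eq:sound} and (W2), there are finitely many such tables. So almost every table has a real conflict among its rows numbered at most $n$. Adam plays challenge (b), and chooses in each such table a real conflict whose upper row is as early as possible. This row is correct, so the conflict lies in a column below $n$. By~\eqref{eq:sound}, $\kappa$ is bounded on the chosen cells.

The two segments of each table have the same length. Call two of their cells \emph{partners} if they are in the same column. Adam lets the value of $g$ at each cell be the value of $f$ at its partner, and $0$ if it has none. Suppose that there is an answer. By the parity condition, each table of $J$ contains a source cell in $Z$ whose partner is outside $Z'$, or a source cell outside $Z$ whose partner is in $Z'$. One of these kinds occurs infinitely often. On this infinite set of cells, $f$ both is bounded and diverges, a contradiction.

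\emph{Case 2: for every $n$, infinitely many tables are $n$-correct.} By K\"onig's lemma, there is a word $A$ such that, for every $n$, infinitely many $n$-correct tables start with the letters $A(0)\cdots A(n)$. Then $A$ is a limit, so $S_A$ has an infinite branch $(s_1,s_2,\dots)$. Moreover, every configuration $C_r$ on input $A$ occurs as a row.

Adam plays challenge (c). For each $\ell$, he puts in $R$ one row that displays $(s_1,\dots,s_\ell)$, and he lets $h$ be the column. Let $Z$ be an infinite set of marks on which $u$ is bounded. Its columns are bounded, since $h\leq u$. The last mark of the $\ell$-th row is in a column at least $\ell$, so only finitely many cells of $Z$ are last marks. The outputs of all rows of $R$ are prefixes of the one word $10^{s_1}10^{s_2}1\cdots$, so the marks that immediately follow those of $Z$ also have bounded columns. By~\eqref{eq:sound}, $u$ is bounded on them. Hence the challenge has no answer.
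\end{proof}

\subsection{The model checking problem for \Hthr}

To simulate further set quantifiers, the players build the frame in turns. Convergence need not be enforced, because a player who leaves several limits merely lets the opponent choose one.

\begin{theorem}\label{thm:main}
Let $k\geq2$. For computable rational discounting sequences, the exact and promise problems for formulas of \Hthr{} with $k$ alternations are $\Sigma^1_k$-complete if the first quantifier is existential, and $\Pi^1_k$-complete otherwise.

Hardness holds for every single discounting sequence, for full Kripke structures and the target $\frac12$. It holds for formulas with exactly $k+1$ quantifiers and value $0$ or $1$, in which thresholds and discounting occur only within $\Bnd$ and $\Div$.
\end{theorem}

\begin{proof}
The upper bounds are in Theorem~\ref{thm:upper}. For hardness, consider a sentence
\[
\Phi\ =\ Q_1A_1\cdots Q_{k-1}A_{k-1}\ \ (A_1,\dots,A_{k-1})\in\PP,
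\]
where the $A_j$ range over $\{0,1\}^\omega$, the quantifiers alternate, $Q_{k-1}=\exists$, and $\PP$ is $\Pi^1_1$. The truth of such sentences is $\Sigma^1_k$-hard for even $k$, and $\Pi^1_k$-hard for odd $k$.

We define a game with $k-1$ moves, where move $j$ belongs to Eve if $Q_j=\exists$ and to Adam otherwise. The first move fixes the slots. With $I_0=\N$, move $j$ chooses an infinite set $I_j\subseteq I_{j-1}$ and a bit $\alpha_j(s)$ for every slot $s$. This gives a frame $\mathcal F_j$ over $\{0,1\}^j$, with letters $(\alpha_1(s),\dots,\alpha_j(s))$ and set $I_j$. Eve wins if some limit of $\mathcal F_{k-1}$ belongs to $\PP$. We use two facts, in which the limit before the first move is the empty tuple.
\begin{enumerate}
\item Whatever move $j$ is, every limit of $\mathcal F_j$ extends a limit of $\mathcal F_{j-1}$.
\item For every limit $\bar A$ of $\mathcal F_{j-1}$ and every $A_j$, some move makes $(\bar A,A_j)$ the only limit of $\mathcal F_j$.
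\end{enumerate}
The first holds because $I_j\subseteq I_{j-1}$. For the second, choose slots $s_0,s_1,\dots$ in $I_{j-1}$ with $s_{n+1}>s_n+n$, such that the old letters on $s_n,\dots,s_n+n$ spell $\bar A(0)\cdots\bar A(n)$. Write $A_j(0)\cdots A_j(n)$ there, and let $I_j=\{s_0,s_1,\dots\}$.

Suppose that $\Phi$ is true. Then Eve can ensure that, after each move $j$, every limit of $\mathcal F_j$ satisfies the part of $\Phi$ that follows the first $j$ quantifiers. She uses the second fact on her own moves, and the first fact preserves the property on Adam's moves. Since a limit exists, she wins. If $\Phi$ is false, Adam ensures in the same way that no limit of $\mathcal F_{k-1}$ belongs to $\PP$. So Eve wins exactly when $\Phi$ is true.

Write move $j$ on the trace $\pi_j$. Its legality is expressed by a quantifier-free formula $\lambda_j$ on $\pi_1,\dots,\pi_j$. It is an LTL formula, except for one condition $\Div$ in $\lambda_1$ for the lengths of the slots. Take the test $\chi$ of Proposition~\ref{prop:core}, with $X$ on further tracks of $\pi_{k-1}$ and $Y$ on $\pi_k$. Lemma~\ref{lem:test} turns it into a formula $\exists\pi_{k+1}\,\varphi$. Let
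\[
\psi\ =\ Q_1\pi_1\cdots Q_{k-1}\pi_{k-1}\,\forall\pi_k\,\exists\pi_{k+1}\quad
\lambda_1\circ_1\big(\lambda_2\circ_2\cdots(\lambda_{k-1}\circ_{k-1}\varphi)\big),
\]
where $\circ_j$ is $\wedge$ if $Q_j=\exists$, and $\to$ otherwise. On the full structure, $\psi$ has value $1$ if Eve wins the game, and $0$ if she does not. This proves one of the two hardness claims for each $k$. The other follows by dualising the quantifiers of $\psi$ and negating its quantifier-free part.
\end{proof}

The construction also has consequences that do not mention discounting.

\begin{corollary}
Given an $\omega BS$-regular language $L$ of pairs of words, deciding whether $\exists X\,\forall Y\,(X,Y)\in L$ is $\Sigma^1_2$-complete. Moreover, the MSO+U theory of $(\N,<)$ is many-one equivalent to true second-order arithmetic.
\end{corollary}

\begin{proof}
Membership in $\Sigma^1_2$ follows from Lemma~\ref{lem:arith}. For hardness, take $k=2$ above. By Lemma~\ref{lem:BS}, the pairs $(\pi_1,\pi_2)$ for which some $\pi_3$ gives the quantifier-free part the value $1$ form an effectively $\omega BS$-regular language.

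The formula $\psi$ is computed from $\Phi$ uniformly in $k$, and every sentence of second-order arithmetic can be put effectively in the form $\Phi$. The condition $\Bnd$ is expressible in MSO+U. So is $\Div$, which says that no infinite family of stretches has bounded lengths. This reduces second-order arithmetic to MSO+U. Conversely, the semantics of MSO+U is directly expressible in second-order arithmetic.
\end{proof}

\section{Conclusion}

The answer to the question of Graepler, Monmege and Talbot depends on which operators are added. Their promise algorithm extends to effectively continuous operators, and to thresholds in alternation-free formulas. With the threshold $[\cdot]_{>0}$ and $k\geq2$ alternations, the problem is complete for level $k$ of the analytical hierarchy.

We have not settled the case of one alternation. By the proof of Theorem~\ref{thm:upper}, its promise problem can be solved by one universality test for an $\omega BS$-automaton. Undecidability with one alternation would therefore make that universality problem undecidable, and we do not know its status.

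\end{document}
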